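# Sharp Exchange Rates Between Neural Networks, Mixtures of Experts and Hierarchical Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare three predictors of a stationary time series: networks with one hidden layer, mixtures of linear experts with one softmax gate, and hierarchical mixtures. For each ordered pair we determine, up to logarithmic factors in the exponent, how large one model must be to imitate the other. Our main result is that a hierarchy of $n$ experts, of any depth, can be replaced by $\exp(n^{1/3+o(1)})$ experts under a single gate, and that two levels already force this many. A mixture imitates a network at polynomial cost, while a network needs $\exp(n^{1/2+o(1)})$ units, in the worst case, to imitate $n$ experts. This proves, in a quantitative form, the conjecture of Zeevi, Meir and Adler that mixtures are the more general class. The lower bounds concern the mean squared error for bounded, exponentially mixing processes, and put no restriction on the parameters of the competing model.

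# 1 Introduction

A mixture of experts predicts by averaging linear autoregressions, with weights chosen by a gate. Jordan and Jacobs [8] arranged such gates in a tree. Both designs were motivated by the belief that a modular model can do with few parts what other models can do only with many.

Classical approximation theory does not detect such an advantage. Zeevi, Meir and Adler [19], building on [20], obtained the same Sobolev rate for $n$ experts as for $n$ hidden units. They conjectured that mixtures are nevertheless more general [19, Section 3.5]. The rates of Jiang and Tanner [7] likewise show no gain from a hierarchy.

We compare the models directly, by asking what it costs one of them to reproduce a predictor given by another. The three turn out to be strictly ordered, with gaps of exponent $1/2$ and $1/3$.

The main difficulty is that a mixture with unrestricted parameters is much more than a smoothed partition. Large experts with small weights can cancel one another and imitate a whole network. We show that this is all they can do on most parts of a long input, because the gate divides the input space into convex sets and carries little information.

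# 2 Model Description

All models are functions on $\Omega=[-2,2]^d$, whose points are the windows $(x_{t-d},\dots,x_{t-1})$. The letters $\ell$ and $A$ denote affine functions.

A *network* with $n$ units is a function $c_0+\sum_{j=1}^n c_j\phi_j(\ell_j(x))$, with measurable, locally bounded activations $\phi_j$. It is *logistic* if every $\phi_j$ is $\sigma(t)=1/(1+e^{-t})$.

A *flat mixture* with $n$ experts is the predictor of [19],

$$F(x)=\sum_{j=1}^n g_j(x)A_j(x),\qquad g_j(x)=\frac{e^{\ell_j(x)}}{\sum_i e^{\ell_i(x)}} .$$

We call the $\ell_j$ *scores* and the $A_j$ *experts*.

A *hierarchy* with $n$ experts is a rooted tree with $n$ leaves. Each internal node has at least two children and a softmax gate over them, with affine scores. Each leaf carries an affine expert. The weight of a downward path is the product of the gate probabilities along it. The predictor is the sum of the experts, each multiplied by the weight of the path from the root to its leaf. A flat mixture is a hierarchy of depth one.

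A model has *scale* $B\ge1$ if all its affine functions are bounded by $B$ on $\Omega$. For a network we also require 1-Lipschitz activations and $\sum|c_j|\le B$.

An *exponential sum* with $M$ terms is a function $\sum_{j=1}^M A_je^{\ell_j}$. The letter $C$ denotes an absolute constant, which may change from line to line.

# 3 Main results

## 3.1 Background

Call a process *admissible with lag $d$* if it takes values in $[-2,2]$, is strictly stationary and exponentially $\alpha$-mixing, and its predictor $f=\mathrm E[X_t\mid X_{-\infty}^{t-1}]$ depends only on $X_{t-d}^{t-1}$. This is the setting of [19], for bounded processes. We write $\nu$ for the law of the window.

We use three facts about uniform polynomial approximation. The first two are forms of Jackson's theorem [3], and the third is in [15].

- **(J1)** A $K$-Lipschitz function of $t\in[-B,B]$ is within $\varepsilon$ of a polynomial in $e^{t/B}$ of degree $\lceil CKB/\varepsilon\rceil$. (As a function of $e^{t/B}$ it is $eKB$-Lipschitz.)
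- **(J2)** If $g\in C^j[-R,R]$ and $K\ge2j$, then $g$ is within $(\pi R/K)^j\sup|g^{(j)}|$ of a polynomial of degree $K$.
- **(E)** If $a\ge\log(1/\varepsilon)\ge1$, then $e^{-t}$ is within $\varepsilon$ on $[0,a]$ of a polynomial of degree at most $C\sqrt{a\log(1/\varepsilon)}$.

## 3.2 Objectives

Take a source model of size $n$ and scale $n^8$, and a law $\nu$. We ask for the size of a target model, with unrestricted parameters, that comes within $n^{-2}$ of it in $L_2(\nu)$. Larger fixed powers give the same answer. We shall prove the following worst-case sizes.

| source ↓, target → | network | flat mixture | hierarchy |
|---|---|---|---|
| network | | $n^{O(1)}$ | $n^{O(1)}$ |
| flat mixture | $\exp(n^{1/2+o(1)})$ | | at most $n$ |
| hierarchy | $\exp(n^{1/2+o(1)})$ | $\exp(n^{1/3+o(1)})$ | |

The lower bounds are stated through the share of the predictor that a model explains,

$$\rho(F)=1-\frac{\int(f-F)^2d\nu}{\int f^2d\nu}.$$

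They show that a model which is too small does hardly better than the forecast zero.

## 3.3 Upper Bounds on the Size of the Imitating Model

Throughout this subsection $0<\varepsilon<1/4$.

**Proposition 3.1** (Ratios of exponential sums) *Let $P$ be an exponential sum with $M$ terms, and let $Q$ be a sum of $M'\ge1$ functions of the form $e^{\ell}$. Then $P/Q$ is a uniform limit of flat mixtures with $M+M'$ experts, and $P$ is a uniform limit of logistic networks with $2M$ units.*

PROOF: Write $P=\sum A_je^{\ell_j}$. Use the exponents of $Q$ as scores with zero experts, and the scores $\ell_j+\log\eta$ with experts $A_j/\eta$. This mixture equals $P/(Q+\eta\sum e^{\ell_j})$. Now let $\eta\to0$. For the second claim, use $(e^{\ell+\eta A}-e^\ell)/\eta\to Ae^\ell$ and $\sigma(\ell+\log\eta)/\eta\to e^\ell$. ∎

**Proposition 3.2** (Mixtures imitate networks) *A network with $n$ units and scale $B$ is uniformly within $\varepsilon$ of a flat mixture with at most $CnB^2/\varepsilon$ constant experts.*

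PROOF: Apply (J1) to each $c_j\phi_j$ with accuracy $\varepsilon/(2n)$. The result is an exponential sum with constant coefficients and at most $CnB^2/\varepsilon$ terms. Apply Proposition 3.1 with $Q=1$. ∎

A *side edge* of a downward path is an edge that leaves the path at a node other than its last.

**Lemma 3.1** (Path weights) *In a hierarchy of scale $B$, the weight of a path with at most $k$ side edges, $k\ge1$, is uniformly within $\varepsilon$ of an exponential sum with constant coefficients and at most $\exp(C\sqrt k\log^2(kB/\varepsilon))$ terms.*

PROOF: Put $L=\log(kB/\varepsilon)$. For a side edge $e$ at the node $v(e)$, let $y_e$ be its score minus the score of the path's edge at that node. Then $|y_e|\le2B$. With independent standard exponential variables $W_v$, the weight is

$$\prod_v\Big(1+\sum_{e:\,v(e)=v}e^{y_e}\Big)^{-1}=\mathrm E\exp\Big(-\sum_eW_{v(e)}e^{y_e}\Big).$$

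As a function of $y$, the integrand has values in $[0,1]$ and is 1-Lipschitz in the maximum norm. Apply Hoeffding's inequality on an $\varepsilon$-net of $(CB/\varepsilon)^k$ points. It gives at most $CkL/\varepsilon^2$ realizations of $W$ whose average integrand is uniformly within $3\varepsilon$ of the weight.

Fix one realization. Replace each $W_{v(e)}e^{y_e}$ by $\psi_e=\min(W_{v(e)}e^{y_e},L)$. This changes the integrand by at most $e^{-L}\le\varepsilon$. Each $\psi_e$ is $L$-Lipschitz in $y_e$. By (J1) there is an exponential sum $\tilde\psi_e$, with at most $CkBL/\varepsilon$ terms, such that $\psi_e\le\tilde\psi_e\le\psi_e+\varepsilon/k$.

The sum $S=\sum\tilde\psi_e$ lies in $[0,kL+1]$. By (E), $e^{-S}$ is within $\varepsilon$ of a polynomial in $S$ of degree at most $C\sqrt kL$. Expanding this polynomial gives $\exp(C\sqrt kL^2)$ terms. The total error is at most $6\varepsilon$, and we rescale $\varepsilon$. ∎

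**Theorem 3.1** (Imitating a hierarchy) *Let $H$ be a hierarchy of any depth, with $n\ge2$ experts and scale $B$. Put $L=\log(nB/\varepsilon)$.*

*(i) Some logistic network with at most $\exp(Cn^{1/2}L^2)$ units is uniformly within $\varepsilon$ of $H$.*

*(ii) For every law $\nu$ on $\Omega$, some flat mixture with at most $\exp(Cn^{1/3}L^5)$ experts is within $\varepsilon$ of $H$ in $L_2(\nu)$.*

PROOF: Every path has fewer than $n$ side edges. So (i) follows from Lemma 3.1, with accuracy $\varepsilon/(2nB)$, and Proposition 3.1.

For (ii) put $k=\lfloor n^{2/3}\rfloor$. Call a node *heavy* if it has more than $k$ leaves below it, and *wide* if it has more than $k$ children. There are fewer than $n/k$ wide nodes. The heavy nodes without a heavy child have disjoint sets of leaves. Hence fewer than $n/k$ paths from the root cover all heavy nodes.

Let $v$ be the last heavy ancestor of a given leaf. The weight of the leaf is $R_v\,g\,w$. Here $R_v$ is the weight of the path from the root to $v$, $g$ is a gate probability at $v$, and $w$ is the weight of a path with at most $k$ side edges.

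*Step 1: lowering the degree of $R_v$.* Fix $x$. Write $R_v=\prod_i(1-q_i)$, where $q_i$ is the probability of leaving the path at its $i$-th node, and put $\lambda=\sum q_i$. Draw a child eight times, independently, from every gate. Let $\xi_v$ count the draws, at strict ancestors of $v$, that leave the path to $v$. For an integer $r\ge1$ set

$$\hat R_v=\mathbf 1\{\xi_v<r\}\sum_{s<r}(-1)^se_s(q),$$

where $e_s$ is the elementary symmetric polynomial of degree $s$. By the Bonferroni inequalities, the sum differs from $R_v$ by at most $\lambda^r/r!\le2^{-r}e^{2\lambda}$. Also $R_v\le e^{-\lambda}$, $\mathrm E\,2^{-\xi_v}\le e^{-4\lambda}$ and $\mathrm E(5/4)^{\xi_v}\le e^{2\lambda}$. Markov's inequality gives

$$\mathrm E(\hat R_v-R_v)^2\le4^{-r}e^{4\lambda}\,\mathrm P(\xi_v<r)+e^{-2\lambda}\,\mathrm P(\xi_v\ge r)\le2^{-r}+(4/5)^r .$$

Realize each draw by adding independent standard Gumbel variables to the scores and choosing the largest sum. Use the same variables for all $x$. Let $\hat H$ be $H$ with every $R_v$ replaced by $\hat R_v$, and take $r=\lceil CL\rceil$. By Fubini's theorem we can fix the Gumbel variables so that $\|\hat H-H\|_{L_2(\nu)}\le\varepsilon/2$ and ties occur only on a $\nu$-null set.

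*Step 2: a small decision tree.* Go down each covering path, inspect the draws in order, and stop at the $r$-th draw that leaves the path. This determines all the indicators $\mathbf 1\{\xi_v<r\}$. The outcome on one path is specified by at most $r$ pairs (side edge, number of the draw). So the procedure is a decision tree with at most $(8n+1)^{rn/k}$ outcomes $o$. Each of its nodes selects the largest of several affine functions.

Let $\Delta$ be the depth of this tree, and let $\ell_{o,i}$ be the function selected at depth $i$ on the way to $o$. Put $s_o=\sum_i\beta^{\Delta+1-i}\ell_{o,i}$. Away from ties, the score $s_o$ of the actual outcome exceeds every other by an amount that tends to infinity with $\beta$. Thus $e^{s_o}/\sum_{o'}e^{s_{o'}}$ tends to the indicator of $o$, $\nu$-almost everywhere.

*Step 3: a common denominator.* For a fixed outcome, $\hat H$ is a signed sum of at most $n(n+1)^r$ products. Each product consists of one expert and at most $r+1$ factors $q_i$, $g$ or $w$. No gate occurs twice in a product.

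Keep the factors that belong to wide nodes. Replace all others using Lemma 3.1, with accuracy $\exp(-CL^2)$. The total change is at most $\varepsilon/4$, and each replaced factor has at most $\exp(C\sqrt kL^4)$ terms.

Let $Q_0$ be the product of the softmax denominators of the wide nodes. It has at most $n^{n/k}$ terms. On the outcome $o$ our approximation is $P_o/Q_0$, where $P_o$ is an exponential sum with at most $n^{n/k}\exp(C\sqrt kL^5)$ terms. By bounded convergence, the ratio

$$\frac{\sum_oe^{s_o}P_o}{Q_0\sum_oe^{s_o}}$$

is within $7\varepsilon/8$ of $H$ in $L_2(\nu)$ for large $\beta$. Both $\sqrt k$ and $n/k$ are at most $2n^{1/3}$, so Proposition 3.1 completes the proof. ∎

## 3.4 Lower Bounds on the Mean Squared Error

We first turn a regression problem into a time series.

**Lemma 3.2** (Embedding) *Let $\mu$ be a law on $[-1,1]^{d-1}$ that is invariant under a change of sign of any coordinate. Let $h$ be a measurable function on this cube with values in $[0,1]$. There is an admissible process with lag $d$ and predictor*

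$$f=\mathbf 1\{x_{t-d}=2\}\,h(x_{t-d+1},\dots,x_{t-1}).$$

*The event $X_{t-d}=2$ has probability $1/(d+2)$. Given this event, the rest of the window has law $\mu$.*

PROOF: Emit independent fair values $\pm2$ until $+2$ appears. Then emit the coordinates of a fresh sample from $\mu$, followed by its value under $h$, and start again. The position in this cycle is a finite, irreducible, aperiodic Markov chain, which we take to be stationary. Given the chain, different cycles are independent, and each sample affects only $d$ consecutive values. So the process is exponentially $\alpha$-mixing.

The past reveals the position in the cycle. By symmetry, the conditional mean vanishes except when the value of $h$ is due. ∎

Fixing $x_{t-d}=2$ in a model $F$ leaves a model of the same kind and size, which we also call $F$. Then

$$\rho(F)\le1-\frac{\int(h-F)^2d\mu}{\int h^2d\mu}.\tag{1}$$

The hard task will be to recognize that a block of observations contains no outlier. For $i=1,\dots,k$, take $u_i\in\{\pm1\}^2$ and $v_i\in\{(\pm1,0),(0,\pm1)\}$, and put $\chi_i=u_i\cdot v_i\in\{\pm1\}$. The maximum norm of $u_i+v_i$ is 2 if $\chi_i=1$, and 1 otherwise.

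Under the law $\Pi_p$ the pairs $(u_i,v_i)$ are independent, $\mathrm P(\chi_i=1)=p$, and each pair is uniform given $\chi_i$. From now on $(u,v)$ has the law $\Pi=\int_0^1\Pi_p\,dp$. Put

$$T=\mathbf 1\{\chi_1=\dots=\chi_k=-1\},\qquad\|T\|^2=\frac1{k+1},$$

where $\|\cdot\|$ denotes the $L_2$ norm of a random variable.

**Lemma 3.3** (Low rank) *If the matrix $G(u,v)$ has rank at most $r\ge1$, then*

$$|\mathrm E\,TG|\le\frac{C\log(2rk)}{\sqrt k}\,\|T\|\,\|G\|.$$

PROOF: Assume $\|G\|=1$, and let $\Gamma(p)$ be the mean of $G$ under $\Pi_p$. Then $\int_0^1\Gamma^2\le1$ and $\mathrm E\,TG=\Gamma(0)/(k+1)$.

Under $\Pi_{1/2}$ the vectors $u$ and $v$ are independent and uniform. The density of $\Pi_p$ with respect to this law is $\prod_i(1+(2p-1)\chi_i)$. Hence

$$\Gamma(p)=\sum_sa_s(2p-1)^s,\qquad a_s=\mathrm E_{1/2}[G\,e_s(\chi)].$$

The kernel $e_s(\chi)$ is the sum of the products $\prod_{i\in S}u_{i,c_i}\prod_{i\in S}v_{i,c_i}$, over sets $S$ of size $s$ and choices $c_i\in\{1,2\}$. Under $\Pi_{1/2}$ the products in $u$ are orthonormal, and those in $v$ are orthogonal with norm $2^{-s/2}$. So the kernel has operator norm $2^{-s/2}$.

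A sign pattern $\chi$ with $j$ plus signs has $\Pi$-probability $1/((k+1)\binom kj)$. Therefore $\Pi_{1/2}\le(k+1)\Pi$, and the kernel $G$ has trace norm at most $\sqrt{r(k+1)}$. It follows that $|a_s|\le2^{-s/2}\sqrt{r(k+1)}$.

Truncate $\Gamma$ at degree $K=\lceil\log_2(6r(k+1))\rceil$. The truncation $\tilde\Gamma$ is within 1 of $\Gamma$ on $[0,1]$, so its $L_2[0,1]$ norm is at most 2. The orthonormal Legendre polynomials have absolute value $\sqrt{2s+1}$ at an endpoint. Thus $|\tilde\Gamma(0)|\le2(K+1)$ and $|\Gamma(0)|\le2K+3$, which proves the claim. ∎

**The process $\mathcal P(m,k)$.** Let $k$ be large, $d=2km+1$ and $\delta=d^{-6}$. Let $\zeta\in[-\frac14,\frac14]^{2k}$ be independent of $(u,v)$. Its coordinates are independent, and each is a sum of $k^2$ independent uniform variables on $[-1/(4k^2),1/(4k^2)]$.

Let $W=u+v+\zeta$ with probability $1-2^{-k}$. Otherwise let $W$ be uniform on the Euclidean ball $\mathcal B\subset\mathbb R^{2k}$ of radius $3\sqrt k$. This ball contains every value of $u+v+\zeta$.

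Split the $d-1$ coordinates into $m$ blocks $x^{(1)},\dots,x^{(m)}$ of length $2k$. Under $\mu$, one block, chosen uniformly, equals $\delta W$. All other coordinates are independent and uniform on $[-1,1]$. Put

$$h(x)=\frac1m\sum_{i=1}^m\mathbf 1\{\|x^{(i)}\|_\infty<3\delta/2\},$$

and let $\mathcal P(m,k)$ be the process of Lemma 3.2.

A small hierarchy $H$ predicts this process. Its root gives equal weight to $m$ children. Child $i$ has the expert 1 with score 0, and the expert 0 with each of the scores

$$4k(\tfrac32-x_{t-d}),\qquad4k(\pm x^{(i)}_s/\delta-\tfrac32),\quad s=1,\dots,2k .$$

There are $m(4k+2)$ experts in all. For $m=1$ we omit the root, and $H$ is flat.

Child $i$ is within $(4k+1)e^{-k}$ of the indicator of $\{x_{t-d}=2,\ \|x^{(i)}\|_\infty<3\delta/2\}$, unless $x_{t-d}=2$ and $\|x^{(i)}\|_\infty/\delta\in(\frac54,\frac74)$. This exception has probability at most $2^{-k}$. Hence

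$$\|f-H\|_{L_2(\nu)}\le(4k+1)e^{-k}+2^{-k/2},\qquad\int f^2d\nu\ge\frac1{2(d+2)m^2(k+1)}.\tag{2}$$

**Theorem 3.2** (Networks against a flat mixture) *For all large $n$ there are an admissible process with lag at most $n$, and a flat mixture $H$ with at most $n$ constant experts and scale $n^8$, such that $\rho(H)\ge1-1/n$. Every network $F$ with $N$ units, whatever its weights and activations, satisfies*

$$\rho(F)\le C\,\frac{\log^2(Nn)}n .$$

PROOF: Take $\mathcal P(1,k)$ with $k=\lfloor(n-2)/4\rfloor$. The claim about $H$ follows from (2). Regard $F$ and $h$ as functions of $W$. By (1), it suffices to bound $(\mathrm E\,hF)^2/\mathrm E\,h^2$ when $\mathrm EF(W)^2=1$. Then $F$ has $L_2$ norm at most $2^{k/2}$ under the uniform law on $\mathcal B$.

Let $\tilde F$ be the orthogonal projection of $F$ onto the polynomials of degree at most $k^4$, under that uniform law. This projection maps a function of $w\cdot x$ to a polynomial in $w\cdot x$. To see this, take $w$ to be the first coordinate vector. The conditional mean of a monomial given $x_1$ is a multiple of $x_1^a(9k-x_1^2)^c$, of no greater degree. So the residual of the one-dimensional projection is orthogonal to all polynomials of degree at most $k^4$.

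Put $G(u,v)=\mathrm E_\zeta F(u+v+\zeta)$, and define $\tilde G$ in the same way from $\tilde F$. A polynomial of degree $K$ in $w\cdot u+w\cdot v$ has rank at most $K+1$. So $\tilde G$ has rank at most $(N+1)(k^4+1)$.

We claim that $|G-\tilde G|\le1/k$. The density $\omega$ of a coordinate of $\zeta$ satisfies $\sup|\omega^{(j)}|\le2k^2(4k^2)^j$ for $j\le k^2-2$. By (J2), each translate of $\omega$ is within $8k^22^{-k^2}$, on $[-3\sqrt k,3\sqrt k]$, of a polynomial of degree $\lceil24\pi k^{5/2}\rceil$. Multiply $2k$ such polynomials. The density of $u+v+\zeta$, for fixed $(u,v)$, is then within $e^{Ck\log k}2^{-k^2}$ on $\mathcal B$ of a polynomial of degree at most $k^4$. That polynomial is orthogonal to $F-\tilde F$, so for large $k$

$$|G-\tilde G|\le\mathrm{vol}(\mathcal B)\,2^{k/2}\,e^{Ck\log k}\,2^{-k^2}\le1/k .$$

Jensen's inequality gives $\|G\|\le\sqrt2$, and hence $\|\tilde G\|\le2$. We also have $h(u+v+\zeta)=T$. Lemma 3.3, applied to $\tilde G$, now yields

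$$|\mathrm E\,hF|\le|\mathrm E\,TG|+2^{-k/2}\le\frac{C\log(Nk)}{\sqrt k}\,\|T\| .$$

Since $\mathrm Eh^2\ge\|T\|^2/2$, the theorem follows. ∎

The next lemma is the key to the main theorem. It says that a partition into few convex sets cannot resolve a small neighborhood of the origin in most blocks.

Let $m\ge2$, split the cube $[-1,1]^D$ into $m$ blocks of length $b$, and put $r_0=1/(6bD^2)$. Given a partition of the cube, call an affine map $\Lambda:\mathbb R^b\to\mathbb R^D$ *confined* if it sends $[-r_0,r_0]^b$ into a single part.

**Lemma 3.4** (Convex partitions) *Let the cube be partitioned into $N$ convex Borel sets. Let $(Z,U)$ be random, with $Z\in[-r_0,r_0]^b$ and $U$ real and bounded. Form $X$ by placing $Z$ in an independently and uniformly chosen block, with independent uniform coordinates elsewhere. For every bounded measurable $F$ and $0<\eta<1$,*

$$\|U-F(X)\|^2\ge\Big(1-\frac1D-\eta-\frac{8\log N}{m\eta^2}\Big)\inf_{\Lambda\ \mathrm{confined}}\|U-F(\Lambda(Z))\|^2 .$$

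PROOF: All volumes are normalized so that the relevant cube has volume 1. Let the parts be $K_j$, with volumes $p_j$, and ignore those with $p_j=0$. Let $S_{ij}(z)$ be the section of $K_j$ on which block $i$ equals $z$. For a uniform point of $K_j$, block $i$ has the density $\gamma_{ij}(z)=|S_{ij}(z)|/p_j$. Call $(i,j)$ *good* if the set $\{\gamma_{ij}\ge1-\eta\}$ has volume greater than $3/4$.

*Most pairs are good.* Let $Y$ be uniform on the cube, and let $J$ be the index of its part. The blocks of $Y$ are independent, so

$$\sum_{i,j}p_j\int\gamma_{ij}\log\gamma_{ij}=\sum_iI(J;Y^{(i)})\le I(J;Y)\le\log N .$$

If $(i,j)$ is not good, then $\gamma_{ij}$ is at total variation distance at least $\eta/4$ from the uniform density. Its relative entropy is then at least $\eta^2/8$, by Pinsker's inequality. Thus

$$\frac1m\sum_{(i,j)\ \mathrm{good}}p_j\ge1-\frac{8\log N}{m\eta^2}.\tag{3}$$

*Good parts have large sections near the origin.* Let $(i,j)$ be good and $\|z\|_1\le1/2$. The largest box centered at $z$ inside $[-1,1]^b$ has volume $\prod(1-|z_s|)\ge1/2$. The set $\{\gamma_{ij}\ge1-\eta\}$ fills more than half of this box, so it contains two points with midpoint $z$. By the Brunn–Minkowski inequality the set is convex. Therefore

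$$|S_{ij}(z)|\ge(1-\eta)p_j\qquad\text{whenever }\|z\|_1\le1/2.\tag{4}$$

*Confined maps.* Put $a=1/(6b)$. Consider the simplex whose vertices are $(-a,\dots,-a)$ and the $b$ points obtained from it by adding $2ba$ to one coordinate. It contains $[-a,a]^b$, and its vertices have $\ell_1$ norm at most $1/2$. By (4), each vertex is block $i$ of some point of $K_j$. Interpolating these points gives an affine map $M$ from $[-a,a]^b$ into $K_j$ such that block $i$ of $M(z)$ is $z$.

Write points of the cube as $(z,y)$, with $z$ in block $i$. Put $\theta=D^{-2}$, and for $y\in S_{ij}(0)$ define

$$\Lambda_{ijy}(z)=(1-\theta)(0,y)+\theta M(z/\theta).$$

This map is confined, because $K_j$ is convex and $r_0=\theta a$. Its $i$-th block is $z$.

For fixed $z$, the map from $y$ to the remaining blocks of $\Lambda_{ijy}(z)$ sends $S_{ij}(0)$ injectively into $S_{ij}(z)$. Its Jacobian is at least $(1-\theta)^D\ge1-1/D$. The sections $S_{ij}(z)$ are disjoint for different $j$. Hence, for each $i$ and each value of $(Z,U)$,

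$$\int(U-F(Z,y))^2dy\ge\Big(1-\frac1D\Big)\sum_{j:\,(i,j)\ \mathrm{good}}\int_{S_{ij}(0)}\big(U-F(\Lambda_{ijy}(Z))\big)^2dy .$$

Take expectations and average over $i$. Then apply (4) at $z=0$, followed by (3). ∎

A flat mixture with $N$ experts partitions the cube into at most $N$ convex sets, according to which score is largest. Ties go to the smallest index.

**Lemma 3.5** (A mixture along a confined map) *Let $F$ be a flat mixture with $N$ experts, and let $\Lambda$ be confined for its partition. Let $0<\kappa\le1$ and $\tau=\kappa\log N$.*

*(i) There is an exponential sum $P$ with $N$ terms such that $F(\Lambda(z))=e^{-\psi(z)}P(z)$, where $|\psi(z)|\le\tau$ for $\|z\|_\infty\le\kappa r_0$.*

*(ii) If the experts are bounded by $V$ on the cube, then $|F(\Lambda(z))-F(\Lambda(0))|\le V(\kappa+2\sqrt\tau)$ for the same $z$.*

PROOF: Let $\ell_j$ be the score that is largest on the part in question. Put $\varphi(z)=\log\sum_ie^{(\ell_i-\ell_j)(\Lambda(z))}$ and $\psi=\varphi-\varphi(0)$. On $[-r_0,r_0]^b$ the function $\varphi$ is convex, with values in $[0,\log N]$. Convexity gives $\psi(z)\le\kappa\psi(z/\kappa)\le\tau$ and $\psi(z)\ge-\psi(-z)\ge-\tau$. So (i) holds with $P=e^{-\varphi(0)}\sum_i(A_ie^{\ell_i-\ell_j})\circ\Lambda$.

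For (ii), each expert changes by at most $\kappa V$. The relative entropy of the gate at $\Lambda(0)$ with respect to the gate at $\Lambda(z)$ is $\psi(z)-\nabla\psi(0)\cdot z\le\psi(z)+\psi(-z)\le2\tau$. By Pinsker's inequality, the two gates are at $\ell_1$ distance at most $2\sqrt\tau$. ∎

We can now prove the main result.

**Theorem 3.3** (Flat mixtures against a hierarchy) *For all large $n$ there are an admissible process with lag at most $n$, and a two-level hierarchy $H$ with at most $n$ constant experts and scale $n^8$, such that $\rho(H)\ge1-1/n$. Every flat mixture $F$ with $N$ affine experts, whatever its parameters, satisfies*

$$\rho(F)\le C\left(\frac{\log(Nn)}{n^{1/3}}\right)^{1/3}.$$

PROOF: Take $\mathcal P(m,k)$ with $k=m^2$, where $m$ is the largest integer with $m(4m^2+2)\le n$. The claim about $H$ follows from (2). Put $t=\log(Nk)/m$. We may assume that $t$ is smaller than a fixed small constant, since $\rho\le1$.

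The function $F'=mF$ is a flat mixture with the same gate. We apply Lemma 3.4 to it, with $b=2k$, $D=d-1$, $Z=\delta(u+v+\zeta)$ and $U=T$. Here $\|Z\|_\infty\le\kappa r_0$ with $\kappa=18b/d^4$. Since $\log N\le m$, we have $\tau=\kappa\log N\le1/d$.

Let $\Lambda$ be confined, and take $P$ and $\psi$ from Lemma 3.5(i). For fixed $\zeta$, each term of $P(Z)$ has rank at most 2 as a matrix in $(u,v)$. So Lemma 3.3 applies with $r=2N$, and gives $\|T-P(Z)\|\ge(1-Ct^2)\|T\|$. Consequently

$$\|T-F'(\Lambda(Z))\|\ge e^{-\tau}\Big(\|T-P(Z)\|-(e^\tau-1)\|T\|\Big)\ge(1-Ct^2-C/d)\,\|T\| .$$

Lemma 3.4 with $\eta=t^{1/3}$ now yields

$$\|T-F'(X)\|^2\ge(1-Ct^{1/3})\,\|T\|^2.\tag{5}$$

It remains to pass from $T$ to $h$. The law of $X$ is a component of $\mu$ of weight $1-2^{-k}$. The difference $mh(X)-T$ counts the uniform blocks of maximum norm below $3\delta/2$. Its $L_2$ norm is at most $m(3\delta/2)^k\le2^{-k}$. Hence

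$$\int(mh-F')^2d\mu\ge(1-2^{-k})\big(\|T-F'(X)\|-2^{-k}\big)^2,$$

$$\int(mh)^2d\mu\le(\|T\|+2^{-k})^2+m^22^{-k}.$$

As $\|T\|^2=1/(k+1)$, these corrections are exponentially small. So (1) and (5) give $\rho(F)\le Ct^{1/3}$. ∎

In both theorems $\|f\|_{L_2(\nu)}\ge n^{-7/6}/C$, by (2). A model within $n^{-2}$ of $H$ therefore has $\rho\to1$. It needs $\exp(n^{1/2}/C)$ units in Theorem 3.2, and $\exp(n^{1/3}/C)$ experts in Theorem 3.3. Together with Section 3.3, this proves the table.

The flat mixtures built in Section 3.3 have large experts. The last result shows what happens when these are forbidden.

**Proposition 3.3** (Bounded experts) *A hierarchy with $n$ experts equals a flat mixture of at most $2^{n-1}$ copies of those experts. Conversely, for $V\ge1$ and large $n$, there is an admissible process with the following properties.*

*(i) The value $\rho\ge1-1/n$ is attained by a logistic network, and by a two-level hierarchy with experts in $\{0,1\}$. Both have size at most $n$ and scale $V^2n^C$.*

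*(ii) Every flat mixture of $N$ experts bounded by $V$, with any gate, has $\rho\le C(\log(2N)/n)^{1/3}$.*

PROOF: For the first claim, choose one child at every internal node. Give this choice the sum of the chosen scores and the expert at the leaf reached. A node with $c$ children offers $c\le2^{c-1}$ options, and the numbers $c-1$ add up to $n-1$.

For the converse, put $m=\lfloor n/3\rfloor$, $b=1$, $d=m+1$, $\kappa=V^{-2}m^{-6}$ and $\delta=\kappa r_0$. Let $Z=0$ with probability $1/m$, and otherwise let $Z=\pm\delta$ with a fair sign. Put $U=\mathbf 1\{Z=0\}$. Apply Lemma 3.2 to the law of the vector $X$ of Lemma 3.4, with $h=\frac1m\sum_i\mathbf 1\{x^{(i)}=0\}$. Then $mh(X)=U$ almost surely.

Put $y_i=(x^{(i)}+4(2-x_{t-d}))/\delta$, so that $f=\frac1m\sum_i\mathbf 1\{y_i=0\}$ almost surely. Replace each indicator by $\sigma(m(y_i+\frac12))-\sigma(m(y_i-\frac12))$, or by the mixture of the experts $1,0,0$ with scores $0$ and $m(\pm y_i-\frac12)$. The error is at most $2e^{-m/2}$, except when $0<|y_i|<1$. That event has probability at most $\delta\le m^{-8}$, while $\int f^2d\nu=m^{-3}/(d+2)$. This proves (i).

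For (ii) we may assume $\log(2N)<m$. By Lemma 3.5(ii), $mF(\Lambda(Z))$ is within $3m^{-3/2}$ of a constant for every confined $\Lambda$. Since $\|U\|^2=1/m$, this gives $\|U-mF(\Lambda(Z))\|\ge(1-C/m)\|U\|$. Apply Lemma 3.4 with $\eta^3=\log(2N)/m$, and then (1). ∎

## 3.5 Comments

The conjecture in [19] is informal. We read "more general" as meaning that mixtures imitate networks of polynomial scale at polynomial cost, while the converse fails. Proposition 3.2 and Theorem 3.2 prove this. Proposition 3.3 shows that large experts are essential: under a fixed bound on the experts, neither class imitates the other at polynomial cost.

The advantage of a hierarchy comes from averaging. Step 2 of Theorem 3.1 shows that a tree of hard gates is, away from ties, a limit of flat mixtures with the same number of experts. By contrast, the predictor in Theorem 3.3 is a plain average of $m$ flat mixtures. Additional levels cannot increase the exponent $1/3$.

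Replacing the linear experts by networks does not rescue a single gate. Suppose that the number of experts, their sizes and their scales are all $\exp(o(n^{1/3}))$. By (J1) and Proposition 3.1, the model is within $n^{-2}$ of a flat mixture with $\exp(o(n^{1/3}))$ constant experts. On the process of Theorem 3.3 it therefore has $\rho\le o(1)$.

## 3.6 Comparison

The rates in [7, 19, 20] concern smoothness classes and do not separate the models. He et al. [6] show that gating produces functions outside the finite linear span of the experts, which is a statement about exact representation. Boix-Adserà and Rigollet [2] separate sparse mixtures according to the number of active experts. We know of no earlier mean square separation between hierarchies and flat softmax mixtures with unrestricted parameters, and of no earlier subexponential simulation of one by the other.

The closest result to Theorem 3.3 is in circuit complexity. Razborov and Sherstov [14] proved that the matrix $\bigwedge_{i\le m}\bigvee_{j\le m^2}(x_{ij}\wedge y_{ij})$ has sign-rank $2^{\Omega(m)}$. Our choice of $m$ blocks of length about $m^2$ follows this function, which goes back to Minsky and Papert [10]. A flat mixture with $N$ experts has the sign of a matrix of rank at most $2N$, so their theorem yields a lower bound for *uniform* approximation. It requires every sign to be correct, and does not bound the explained share of the predictor. Lemmas 3.4 and 3.5 supply that bound.

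Eldan and Shamir [5] proved an exponential lower bound for one hidden layer under a law with unbounded support. Daniely [4] and Safran, Reichman and Valiant [16, 17] treat bounded support but restrict the weights. A superpolynomial separation with bounded support and unrestricted weights is posed as an open problem in [17]. Theorem 3.2 is a separation of that kind, measured in relative error.

Several ingredients are borrowed:

- Lemma 3.3 is a mean square version of the trace norm arguments of Razborov [13] and Sherstov [18].
- The square root in Lemma 3.1 is the one in the approximate degree of OR [11].
- Balancing a decision tree against a polynomial, as in Theorem 3.1(ii), resembles the method of Klivans and Servedio [9].
- The behavior of ridge functions under polynomial projection on a ball is classical [12].
- The information inequality behind (3) is the usual direct sum argument [1].

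# 4 Discussion

Networks with one hidden layer, flat mixtures and hierarchies form a strictly increasing sequence of model classes for time series prediction. The steps between them have exponents $1/2$ and $1/3$, although the known rates on smoothness classes do not distinguish them.

These are worst-case results about approximation. The processes were built for the purpose, their predictors are nonzero only rarely, and we make no claim that a fitting algorithm finds the small model. It remains open to determine the logarithmic factors in Theorem 3.1, and to decide whether part (ii) of that theorem holds in the uniform norm for trees of unbounded depth.
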